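\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage}
\usepackage[dvipsnames]{xcolor}
\usepackage[colorlinks=true,linkcolor=purple,citecolor=blue]{hyperref}
\usepackage[nameinlink,noabbrev,capitalize]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}

\title{A polynomial lower bound for convex completions of concept classes}
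\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The sign patterns of a convex subset of $\R^N$ form an extremal concept class. We construct explicit classes of at most $N$ concepts on $N$ points such that every extremal class of this convex kind containing them has VC dimension $N^{\Omega(1)}$. The known obstructions to extremal completion, dual VC dimension and list replicability, cannot certify more than $O(\log^2 N)$. We also show that the situation changes completely if hypotheses may abstain on a band of relative width $\gamma>0$. Every class of $M\ge2$ concepts on $N\ge2$ points then has a linear completion by partial concepts whose complex of realizable samples is $O(\gamma^{-2}\log^2M\log N)$-collapsible, and a polynomial dependence on $1/\gamma$ is necessary. The lower bound does not cover extremal classes that do not come from convex sets.
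\end{abstract}

\section{Introduction}

A learner is \emph{list replicable} if, on each realizable distribution, its output falls with high probability into a short list of accurate hypotheses~\cite{CMY,DPVV}. The least list size that works at every accuracy for a class $\cC$ is denoted by $\LR(\cC)$. It was recently found that this number is always small for finite classes. Zhang showed that a class of $M$ binary concepts on $N$ points has $\LR(\cC)=O(\log^2M\log N)$. Blondal, Hatami, Hatami, Lalov and Tretiak gave a short proof~\cite{BHHLTpoly}, and Zhang then obtained the sharp order $O(\log M\log N)$~\cite{Zhang}.

These results suggest a structural question. Is $\LR(\cC)$ small because $\cC$ lies inside a well-behaved class of low dimension? The natural candidates are the \emph{extremal} classes, also called ample or lopsided, which are the classes having exactly as many concepts as shattered sets. An extremal class $\cE$ satisfies $\LR(\cE)\le\VC(\cE)+1$~\cite{BHHLText}. It also has a sample compression scheme of size $\VC(\cE)$~\cite{MW}, and for this reason the cost of extending a class to an extremal one has been studied for a long time; see~\cite{RRB,CCHMY,BHHLText}.

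The standard source of extremal classes is convexity. For a convex set $K\subseteq\R^X$, let
\[
\sign(K)\coloneqq\{\sign(w): w\in K,\ w_x\ne0\text{ for all }x\in X\}.
\]
Lawrence~\cite{Lawrence} proved that $\sign(K)$ is extremal. Halfspaces in any dimension arise in this way, as do convex geometries and median classes~\cite{CCK}. We call $\sign(K)$ a \emph{convex completion} of $\cC$ if it contains $\cC$. No bound is placed on the dimension of $K$.

Beyond $\VC(\cC)$ itself, we know of two general lower bounds for the VC dimension of an extremal or convex completion. One uses the dual VC dimension~\cite{CCHMY}, and the other uses list replicability~\cite{BHHLText}. For $M\le N$ the first is $O(\log N)$, and by the results above the second is $O(\log^2N)$. We show that for convex completions the truth is exponentially larger.

\begin{theorem}[Main theorem]\label{thm:main}
For every sufficiently large $N$ there is an explicit class $\cC$ of at most $N$ concepts on $N$ points such that every convex set $K\subseteq\R^N$ with $\cC\subseteq\sign(K)$ satisfies
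\[
\VC(\sign(K))\ge\tfrac12N^{1/840}-1.
\]
\end{theorem}

We have not optimized the exponent. If $K$ is required to be a linear subspace, the least possible VC dimension is at most the sign-rank, and \cref{thm:main} is in particular a lower bound on sign-rank. However, the methods that give polynomial lower bounds on sign-rank, counting~\cite{AFR} and Forster's inequality~\cite{Forster}, are not valid for convex completions. Random matrices and Sylvester Hadamard matrices have convex completions of VC dimension $O(\log N)$. In fact, our hard matrix is the entrywise maximum of two matrices that each have such a completion (see \cref{sec:easy}).

The hypotheses of a convex completion include all weighted votes among the concepts, and they must answer however close the vote is. The proof in~\cite{BHHLTpoly} also uses weighted votes, but it relies on them only where they are decisive. Our remaining results show that this difference accounts for the gap. In a \emph{linear completion of width $\gamma$} (\cref{def:linear}), a vote may abstain when its lead is at most a $\gamma$ fraction of the total weight. Convex completions correspond to width $0$. We deduce \cref{thm:main} from the following robust statement.

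\begin{theorem}\label{thm:lower}
For every power of two $d\ge16$ there is an explicit class of at most $d^{800}$ concepts on $d^{840}$ points such that each of its linear completions of width $\gamma\le d^{-9}$ shatters $d-1$ points.
\end{theorem}

For a completion by partial concepts, small VC dimension alone says little. The appropriate requirement is that the complex of realizable samples be $k$-collapsible in the sense of Wegner~\cite{Wegner}, as is the nerve of any finite family of convex sets in $\R^k$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $A$ such that, for every $0<\gamma<1$, every class of $M\ge2$ concepts on $N\ge2$ points has a linear completion of width $\gamma$ whose sample complex is $k$-collapsible for some
\[
k\le A\gamma^{-2}\log^2M\log N.
\]
\end{theorem}

Thus, at constant width, every finite class extends to a partial class that behaves combinatorially like a convex arrangement of polylogarithmic dimension. For example, a sample is realizable in the extension as soon as each of its subsamples of size at most $k+1$ is, and the extension has at most $(2N+1)^k$ maximal concepts. A $k$-collapsible sample complex cannot shatter $k+1$ points. Hence \cref{thm:lower} shows that the factor $\gamma^{-2}$ cannot be replaced by $\gamma^{-c}$ for any $c<1/9$.

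The closest earlier work is~\cite{Zhang}. Zhang proves that $\LR(\cC)\le k+1$ whenever the sample complex of $\cC$ extends, without contradictory labels, to a complex whose links have no integral cohomology in degrees at least $k\ge2$. He also shows that completions defined by coordinatewise thresholds can have polynomially large Leray number. \Cref{thm:upper} shows that a certificate of his kind with polylogarithmic $k$ always exists; the point is to attach thresholds to the \emph{concepts}. As a bound on $\LR$ alone, it recovers the bound of~\cite{BHHLTpoly} and is weaker than the sharp one by a factor of $\log M$. In the other direction, \cref{thm:lower} allows every entry of the matrix to have an arbitrary magnitude, and this freedom is the main difficulty in its proof.

Not every extremal class comes from a convex set~\cite{Lawrence}. We do not settle whether every finite class has an arbitrary extremal completion of polylogarithmic VC dimension. \Cref{thm:main} shows that a positive answer would need non-convex extremal classes.

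\paragraph{AI methodology.}
This paper, including its proofs, was produced by an AI system. It has not been checked by a human reader.

\paragraph{Paper organization.}
\Cref{sec:prelims} contains the definitions and \cref{sec:overview} outlines the arguments. \Cref{sec:lower} proves \cref{thm:lower,thm:main}. \Cref{sec:upper} proves \cref{thm:upper} and is independent of \cref{sec:lower}.

\subsection{Preliminaries}\label{sec:prelims}

Let $X$ be a set of $N$ points and let $\cC=\{c_1,\dots,c_M\}\subseteq\{-1,1\}^X$. A \emph{literal} is a pair $(x,y)\in X\times\{-1,1\}$, and a \emph{sample} is a set of literals. A \emph{partial concept} $h\colon X\to\{-1,1,\star\}$ \emph{realizes} a sample $\sigma$ if $h(x)=y$ for all $(x,y)\in\sigma$. The samples realized by members of a family of partial concepts form a simplicial complex, the \emph{sample complex} of the family. The family \emph{shatters} $S\subseteq X$ if it realizes all $2^{|S|}$ labelings of $S$. For a matrix $B$, we write $|B|$ for the matrix of absolute values of its entries.

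\begin{definition}[Linear completion]\label{def:linear}
Let $0\le\gamma<1$. A linear completion of $\cC$ of width $\gamma$ is given by two real $M\times N$ matrices $B,T$ with
\[
c_i(x)B_{ix}>0\qquad\text{and}\qquad 0\le T_{ix}\le\gamma|B_{ix}|\qquad\text{for all }i,x.
\]
It consists of the partial concepts $h_p$, for nonzero row vectors $p\in\R^M_{\ge0}$, where
\[
h_p(x)\coloneqq
\begin{cases}
1&\text{if }(pB)_x>(pT)_x,\\
-1&\text{if }(pB)_x<-(pT)_x,\\
\star&\text{otherwise.}
\end{cases}
\]
\end{definition}

The $i$th unit vector gives $c_i$, so the completion contains $\cC$. We will use two immediate properties. First,
\begin{equation}\label{eq:decide}
|(pB)_x|>\gamma\,(p|B|)_x\quad\Longrightarrow\quad h_p(x)=\sign((pB)_x).
\end{equation}
Second, multiplying a row or a column of both $B$ and $T$ by a positive number does not change the family $\{h_p\}$.

\paragraph{Collapsibility.}
An \emph{elementary $k$-collapse} of a simplicial complex chooses a nonempty face $\tau$ with $|\tau|\le k$ that lies in a unique maximal face, and deletes all faces containing $\tau$. The complex is \emph{$k$-collapsible} if such steps reduce it to $\{\emptyset\}$. Each step removes at most one of the original maximal faces, and no $\tau$ is used twice. This gives the count of maximal concepts stated above.

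In a $k$-collapsible complex, no induced subcomplex has reduced homology in degrees at least $k$, over any field~\cite{Wegner}. The same follows for links~\cite{KM}, and then for their integral cohomology by universal coefficients. A minimal non-realizable sample of size $j$ induces a sphere of dimension $j-2$, and the literals on a shattered set of size $j$ induce a sphere of dimension $j-1$. These facts justify the other remarks after \cref{thm:upper}. They are not used in the proofs.

\subsection{Overview of the proof}\label{sec:overview}

For the lower bound, we are given a real matrix $B$ about which we know only the signs. We look for a \emph{dominant diagonal}: $d$ nonnegative combinations of rows and $d$ columns, with large entries of one sign on the diagonal and small entries of the other sign elsewhere. Sums of these combinations shatter $d-1$ columns. The positive entries of our matrix are sparse. After rescaling, they are all at most $1$, and the entries equal to $1$ are evenly spread over the rows. We then distinguish three cases according to the size of the negative entries.

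\begin{itemize}
\item \textbf{Many large negative entries.} The positive entries include all pairs of nearby points in a Hamming cube. A typical pair of distant points lies on the diagonal of a large submatrix whose other pairs are nearby. The large negative entries therefore contain a dominant diagonal.

\item \textbf{Almost only small negative entries.} In this case the entries equal to $1$ contain a dominant diagonal.

\item \textbf{The intermediate case.} Here many columns have almost the same negative mean, and a multiple of one row cancels all these means at once. Each column is also positive on a small set of rows, and these sets are almost pairwise independent. Averaging over the set of one column changes that column and hardly affects most others, which again gives a dominant diagonal.
\end{itemize}

For the upper bound, we give each concept a small random bonus. Empirical approximation, as in~\cite{BHHLTpoly}, shows that under no distribution do many concepts tie for the best score. Deciding whether a sample is realizable in the completion is then a linear program all of whose vertices have small support. Ordering the vertices by value yields the collapses.

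\section{Proofs of \texorpdfstring{\Cref{thm:main,thm:lower}}{the lower bounds}}\label{sec:lower}

\subsection{The class}\label{sec:class}

Fix a power of two $d\ge16$, and put $r=d^4$ and $n=d^{40}$. Let $\F$ be the field with $d^{400}=r^{100}$ elements, let $\F_0$ be its subfield with $r$ elements, and let $\Tr\colon\F\to\F_0$ be the trace. Fix a set $J\subseteq\F$ of size $n$. The rows and columns of our matrix are indexed by
\[
V\coloneqq\F^2\qquad\text{and}\qquad X\coloneqq V\times J,
\]
so $|V|=d^{800}$ and $|X|=d^{840}$. Choose a basis to identify $V$ with $\{0,1\}^m$, where $m=800\log_2d$, and let $\dist$ be the Hamming distance. For a column $x=(z,j)$ with $z=(z_1,z_2)\in\F^2$, set
\[
P_x(t)\coloneqq t^3+jt^2+z_1t+z_2,
\qquad
E_x\coloneqq\{(a,b)\in V:\Tr(bP_x(a))=1\}.
\]
The class consists of the concepts $c_v$, $v\in V$, defined at $x=(z,j)$ by
\begin{equation}\label{eq:class}
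c_v(x)=1\quad\Longleftrightarrow\quad \dist(v,z)\le 3m/8\ \text{ or }\ v\in E_x.
\end{equation}

Let $\theta\coloneqq e^{-m/32}=d^{-25/\ln2}$, so that $\theta\le d^{-36}$. By Hoeffding's inequality, the first condition in~\eqref{eq:class} holds for at most a $\theta$ fraction of the pairs $(v,x)$. Each $E_x$ has density at most $1/r$. Therefore
\begin{equation}\label{eq:sparse}
\Pr_{v,x}[c_v(x)=1]\le2d^{-4}.
\end{equation}
For functions on $V$, write $\langle f,g\rangle=\E_{v}f(v)g(v)$ with $v$ uniform. Put $e_x\coloneqq r\one_{E_x}-1$.

\begin{lemma}\label{lem:bessel}
For every set $Y$ of $n$ columns and every $f\colon V\to\R$,
\[
\sum_{x\in Y}\langle e_x,f\rangle^2\le2r\langle f,f\rangle.
\]
\end{lemma}

\begin{proof}
Condition on the first coordinate $a$ of $v=(a,b)$. The conditional mean of $e_x^2$ is $r-1$ if $P_x(a)\ne0$ and is $1$ otherwise. Hence $\langle e_x,e_x\rangle\le r$.

Let $x\ne x'$. If $P_x(a)$ and $P_{x'}(a)$ are linearly independent over $\F_0$, then $(\Tr(bP_x(a)),\Tr(bP_{x'}(a)))$ is uniform on $\F_0^2$, because the trace form is nondegenerate. In that case $e_xe_{x'}$ has conditional mean zero. Otherwise $a$ is a root of $P_{x'}$ or of $P_x-\lambda P_{x'}$ for some $\lambda\in\F_0$. These $r+1$ polynomials are nonzero, since $P_x$ and $P_{x'}$ are distinct monic cubics. Thus
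\[
|\langle e_x,e_{x'}\rangle|\le\frac{3(r+1)}{|\F|}\,r^2\le\frac1n.
\]
The Gram matrix of $(e_x)_{x\in Y}$ therefore has operator norm at most $r+1\le2r$, which gives the claim.
\end{proof}

\subsection{Rescaling and dominant diagonals}

Fix a linear completion $(B,T)$ of this class of width $\gamma\le d^{-9}$. We index its rows by $V$, repeating a row if two indices give the same concept. The first step is a version of the scaling by dual variables of an assignment problem that is used in numerical linear algebra~\cite{ON}.

\begin{lemma}\label{lem:scale}
After multiplying rows and columns by positive numbers, we may assume that all entries of $B$ are at most $1$, and that $X$ is partitioned into sets $X_v$, $v\in V$, of size $n$ such that $B_{vx}=1$ for all $x\in X_v$.
\end{lemma}

\begin{proof}
Take a variable $\pi_{vx}\ge0$ for each positive entry of $B$, and maximize $\sum\pi_{vx}\ln B_{vx}$ subject to
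\[
\sum_v\pi_{vx}=1\quad(x\in X),\qquad\sum_x\pi_{vx}=n\quad(v\in V).
\]
This transportation problem is feasible, since the column $(z,j)$ can be assigned to the row $z$. Its constraint matrix is totally unimodular, so it has an integral optimum, which defines the partition. Linear programming duality gives numbers $\alpha_v$ and $\beta_x$ such that $\ln B_{vx}\le\alpha_v+\beta_x$ for all positive entries, with equality when $x\in X_v$. Multiply row $v$ by $e^{-\alpha_v}$ and column $x$ by $e^{-\beta_x}$.
\end{proof}

We assume this normalization from now on.

\begin{lemma}[Dominant diagonal]\label{lem:diag}
Let $p_1,\dots,p_d\in\R^V_{\ge0}$, $x_1,\dots,x_d\in X$, $s\in\{-1,1\}$ and $a>0$. Put $W_{ij}\coloneqq s\,(p_iB)_{x_j}$, and suppose that
\[
W_{jj}\ge da\ \text{ for all }j,\qquad
-a\le W_{ij}<0\ \text{ for all }i\ne j,\qquad
(p_i|B|)_{x_j}\le2d^7|W_{ij}|\ \text{ for all }i,j.
\]
Then the completion shatters the $d-1$ points $x_1,\dots,x_{d-1}$.
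\end{lemma}

\begin{proof}
Let $I\subseteq[d]$ be nonempty and put $p=\sum_{i\in I}p_i$. Then $s(pB)_{x_j}=\sum_{i\in I}W_{ij}$. If $j\notin I$, all terms of this sum are negative. If $j\in I$, the negative terms have total size at most $\frac{d-1}{d}W_{jj}$, so the sum is positive. In both cases,
\[
|(pB)_{x_j}|\ge\frac1{2d-1}\sum_{i\in I}|W_{ij}|>\frac{(p|B|)_{x_j}}{4d^8}\ge\gamma\,(p|B|)_{x_j}.
\]
By~\eqref{eq:decide}, $h_p(x_j)=s$ for $j\in I$ and $h_p(x_j)=-s$ for $j\notin I$. The sets $I$ containing $d$ give every labeling of $x_1,\dots,x_{d-1}$. In particular, these points are distinct.
\end{proof}

The third hypothesis holds automatically when every $p_i$ is a unit vector.

\subsection{The three cases}

Call an entry of $B$ \emph{heavy} if it is at most $-d$, and \emph{light} if it lies in $[-1/d,0)$.

\begin{lemma}\label{lem:heavy}
If more than a $d^{-17}$ fraction of the entries are heavy, then the completion shatters $d-1$ points.
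\end{lemma}

\begin{proof}
Let $\eta>d^{-17}$ be the fraction of heavy entries. Define the \emph{type} of a pair $(v,(z,j))\in V\times X$ to be the word in $\{0,1,*\}^m$ that records the common bit where $v$ and $z$ agree and has $*$ where they differ. Conditioned on its type, a uniform pair has independent uniform bits of $v$ in the starred positions, and the opposite bits of $z$ there.

Choose $\omega$ as the type of a uniform pair. Given $\omega$, choose two pairs $(v,(z,j))$ and $(v',(z',j'))$ of type $\omega$ independently and uniformly. Each position is starred with probability $1/2$, and in a starred position $v$ and $z'$ differ with probability $1/2$. Different positions are independent. Hence $\dist(v,z')$ is binomial with parameters $m$ and $1/4$, and Hoeffding's inequality gives
\[
\Pr[\dist(v,z')>3m/8]\le\theta.
\]
Let $\theta_\omega$ be the conditional probability of this event given $\omega$, and let $\eta_\omega$ be the fraction of heavy entries among the pairs of type $\omega$. We have $\E\theta_\omega\le\theta$ and $\E\eta_\omega^2\ge\eta^2$. So some $\omega$ with $\eta_\omega>0$ satisfies
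\[
\frac{\theta_\omega}{\eta_\omega^2}\le\frac\theta{\eta^2}<d^{-2}.
\]
Fix this type, and choose heavy pairs $(v_1,x_1),\dots,(v_d,x_d)$ of type $\omega$ independently and uniformly. For $i\ne j$, the pair $(v_i,x_j)$ fails the distance condition in~\eqref{eq:class} with probability at most $\theta_\omega/\eta_\omega^2$. By the union bound, there is a choice for which no such pair fails. Then $0<B_{v_ix_j}\le1$ for $i\ne j$, while $B_{v_jx_j}\le-d$. Apply \cref{lem:diag} to the unit vectors of $v_1,\dots,v_d$, with $s=-1$ and $a=1$.
\end{proof}

\begin{lemma}\label{lem:light}
If less than a $d^{-2}$ fraction of the entries are not light, then the completion shatters $d-1$ points.
\end{lemma}

\begin{proof}
Choose $x_1,\dots,x_d\in X$ independently and uniformly, and define $v_i$ by $x_i\in X_{v_i}$. The sets $X_v$ have equal size, so $(v_i,x_j)$ is uniform on $V\times X$ when $i\ne j$. By the union bound, there is a choice for which all entries $B_{v_ix_j}$ with $i\ne j$ are light. Since $B_{v_jx_j}=1$, \cref{lem:diag} applies to the unit vectors of $v_1,\dots,v_d$, with $s=1$ and $a=1/d$.
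\end{proof}

\begin{lemma}\label{lem:medium}
If at most a $d^{-17}$ fraction of the entries are heavy and at least a $d^{-2}$ fraction are not light, then the completion shatters $d-1$ points.
\end{lemma}

\begin{proof}
Let $f_x\colon V\to(-d,1]$ be column $x$ of $B$ with its heavy entries replaced by zero, and let $\bar f_x$ be its mean. Put $\delta\coloneqq d^{-6}$.

We first find many columns in one set $X_v$ whose means are negative and almost equal. By~\eqref{eq:sparse}, the fraction of entries in $(-d,-1/d)$ is at least $d^{-2}-2d^{-4}-d^{-17}\ge d^{-2}/2$. Consequently,
\[
\E_x\bar f_x\le2d^{-4}-\tfrac12d^{-3}\le-3d^{-4}.
\]
Since $\bar f_x\ge-d$ for all $x$, at least a $2d^{-5}$ fraction of the columns have $\bar f_x\le-d^{-4}$. Call such a column \emph{good} if, in addition, at most a $d^{-12}$ fraction of its entries are heavy. By Markov's inequality, the additional requirement excludes at most a $d^{-5}$ fraction of all columns. So some set $X_{v_0}$ contains at least $d^{-5}n=d^{35}$ good columns.

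Divide $[-d,0]$ into $d^7$ intervals of length $\delta$. By the pigeonhole principle, there are a set $Y\subseteq X_{v_0}$ of at least $d^{28}$ good columns and a number $t$ such that
\begin{equation}\label{eq:cancel}
-4\delta\le t+\bar f_x\le-3\delta\qquad\text{for all }x\in Y.
\end{equation}
As $-d\le\bar f_x\le-d^{-4}$ on $Y$, we have
\begin{equation}\label{eq:t}
6d\delta\le d^{-4}-4\delta\le t\le d.
\end{equation}

Next we select $d$ of these columns. By \cref{lem:bessel}, for each $x'\in Y$ there are at most $2rd^2/\delta^2=2d^{18}$ columns $x\in X_{v_0}$ with $|\langle e_x,f_{x'}\rangle|>\delta$. Since $d^2\cdot2d^{18}<|Y|$, independent uniform choices $x_1,\dots,x_d\in Y$ satisfy
\begin{equation}\label{eq:orth}
|\langle e_{x_i},f_{x_j}\rangle|\le\delta\qquad\text{for all }i\ne j
\end{equation}
with positive probability. Fix such a choice. Let $R$ be the set of rows having a heavy entry in at least one of these columns, so that $|R|\le d^{-11}|V|$.

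Finally, define nonnegative weights on the rows by
\[
p_i\coloneqq t\,\one_{\{v_0\}}+\frac r{|V|}\,\one_{E_{x_i}\setminus R},
\]
and let $W_{ij}=(p_iB)_{x_j}$. We have $B_{v_0x_j}=1$, and column $x_j$ agrees with $f_{x_j}$ outside $R$. Therefore
\[
W_{ij}=t+\langle r\one_{E_{x_i}\setminus R},f_{x_j}\rangle
=(t+\bar f_{x_j})+\langle e_{x_i},f_{x_j}\rangle-\langle r\one_{E_{x_i}\cap R},f_{x_j}\rangle.
\]
The last term has absolute value at most $r\cdot d^{-11}\cdot d=\delta$. Together with~\eqref{eq:cancel} and~\eqref{eq:orth}, this gives
\[
-6\delta\le W_{ij}\le-\delta\qquad\text{for }i\ne j.
\]
Column $x_j$ is positive on $E_{x_j}$, so $W_{jj}\ge t\ge6d\delta$ by~\eqref{eq:t}. Since $E_{x_i}$ has density at most $1/r$, we also have
\[
(p_i|B|)_{x_j}\le t+d\le2d=2d^7\delta\le2d^7|W_{ij}|\qquad\text{for all }i,j.
\]
Thus \cref{lem:diag} applies with $s=1$ and $a=6\delta$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:lower}]
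Take the class~\eqref{eq:class} and normalize the completion by \cref{lem:scale}. The hypothesis of at least one of \cref{lem:heavy,lem:light,lem:medium} holds.
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
Let $N\ge16^{840}$, and let $d$ be the largest power of two with $d^{840}\le N$. Then $d\ge\frac12N^{1/840}$. Extend the class~\eqref{eq:class} to $N$ points by giving every concept the label $1$ on the new points.

Suppose that this class lies in $\sign(K)$ with $K$ convex. For each concept choose a point of $K$ with that sign pattern, and let $B$ have these points as rows. Restricting $B$ to the original columns and taking $T=0$ gives a linear completion of width $0$. By \cref{thm:lower}, there is a set $S$ of $d-1$ points such that every labeling of $S$ is the strict sign pattern on $S$ of some vector $pB$. We may scale $p$ to be a probability vector, so that $pB\in K$. Moving $pB$ slightly towards a row of $B$ keeps it in $K$, preserves its signs on $S$, and makes all its coordinates nonzero. Hence $\sign(K)$ shatters $S$.
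\end{proof}

\subsection{Each half of the class is easy}\label{sec:easy}

Neither condition in~\eqref{eq:class} gives a hard class by itself. The distance condition is the sign pattern of a matrix of rank at most $m+1$. The row space of that matrix is a convex completion of VC dimension at most $m+1$. For the second condition we use the following analogue of the height bounds of~\cite{FHV,BHHLTsign}.

\begin{proposition}\label{prop:height}
Let $\ell$ be the largest length of a sequence of pairs $(c_i,x_i)\in\cC\times X$ with $c_i(x_i)=-1$ for all $i$ and $c_i(x_j)=1$ for all $j>i$. Then $\cC$ has a convex completion of VC dimension at most $\ell$.
\end{proposition}

\begin{proof}
Identify $X$ with $[N]$ and put $t_x=(2M)^{-x}$. Let $B_{cx}=t_x$ if $c(x)=1$, and $B_{cx}=t_x-1$ otherwise. Let $K$ be the convex hull of the rows of $B$, and suppose that $\sign(K)$ shatters $S$. The projection of $K$ to $\R^S$ is convex and meets every open orthant, so it contains the origin. Thus some probability vector $p$ gives mass exactly $t_x$ to $\{c:c(x)=-1\}$ for every $x\in S$. For each $x\in S$, choose a concept in this set with mass at least $t_x/M$. Its mass exceeds $t_{x'}$ for every $x'>x$, so it has label $1$ at all later points of $S$. Hence $|S|\le\ell$.
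\end{proof}

If the positive entries of a sign matrix are exactly the zeros of a matrix of rank $\rho$ over some field, then $\ell\le\rho$, because the sequence gives a nonsingular triangular submatrix. The expression $\Tr(bP_x(a))-1$ is an $\F_0$-affine function of $x\in\F^3\cong\F_0^{300}$. So the condition $v\in E_x$ alone defines a class with a convex completion of VC dimension at most $301$. The same observation gives $\ell\le\log_2N$ for the $N\times N$ Sylvester Hadamard matrix. For a uniformly random $N\times N$ sign matrix, a union bound gives $\ell=O(\log N)$ with high probability.

\section{Proof of \texorpdfstring{\Cref{thm:upper}}{the upper bound}}\label{sec:upper}

Let $\cC=\{c_1,\dots,c_M\}$ now be any class with $M,N\ge2$, and fix $0<\gamma<1$. Write $\Delta$ for the simplex of all probability distributions on the $2N$ literals. Let $g_1,\dots,g_M$ be independent exponential random variables of rate $\beta\coloneqq\ln(4M)/\gamma$. The \emph{score} of $c_i$ under $\mu\in\Delta$ is
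\[
S_i(\mu)\coloneqq\E_{(x,y)\sim\mu}[y\,c_i(x)]+g_i.
\]

\subsection{Few ties under every distribution}

Exponential perturbations are a standard way of separating the best score from its competitors at a fixed input~\cite{KV,MPX}. We need a statement for all $\mu$ at once. We obtain it from empirical distributions on $O(\beta^2)$ examples, which is the net used in~\cite{BHHLTpoly}.

\begin{lemma}\label{lem:ties}
There is $k=O(\gamma^{-2}\log^2M\log N)$ such that the following holds with probability at least $1/2$. All $g_i$ are at most $\gamma$, and for every $\mu\in\Delta$ at most $k$ indices attain $\max_iS_i(\mu)$.
\end{lemma}

\begin{proof}
Put
\[
w\coloneqq\frac{\ln2}\beta\le\frac13,\qquad
s\coloneqq\left\lceil\frac{12}{w^2}\right\rceil,\qquad
k_0\coloneqq8\left(s\ln(2N)+\ln\frac{16}w\right).
\]
Let $Z\subseteq\Delta$ be the set of empirical distributions of sequences of $s$ literals, so $|Z|\le(2N)^s$. For $\nu\in Z$ and $t\in\R$, let $n_\nu(t)$ be the number of indices with $S_i(\nu)\ge t$. We claim that, with probability at least $1/2$, all $g_i\le\gamma$ and
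\begin{equation}\label{eq:doubling}
n_\nu(t-w)\le4n_\nu(t)+k_0\qquad\text{for all }\nu\in Z\text{ and }t\in w\Z.
\end{equation}

Fix $\nu$ and $t$, and condition on the set $I=\{i:S_i(\nu)\ge t-w\}$. The exponential distribution is memoryless, so the indices in $I$ independently satisfy $S_i(\nu)\ge t$, each with probability at least $e^{-\beta w}=1/2$. Failure of~\eqref{eq:doubling} requires $|I|>k_0$ and $n_\nu(t)<|I|/4$. By Hoeffding's inequality this has probability at most $e^{-k_0/8}$. There are at most $4/w$ multiples of $w$ in $(-1,2+w]$, so the probability of a failure with $t$ in this range is at most
\[
(2N)^s\cdot\frac4w\cdot e^{-k_0/8}=\frac14.
\]
Also, $\max_ig_i>\gamma$ has probability at most $Me^{-\beta\gamma}=1/4$. When all $g_i\le\gamma$, every score lies in $[-1,2]$, and~\eqref{eq:doubling} is trivial for the remaining values of $t$. This proves the claim.

Fix $g$ as in the claim, and fix any $\mu\in\Delta$. Let $\widehat\mu$ be the empirical distribution of $s$ independent examples from $\mu$, and define
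\[
H(t)\coloneqq\E\,n_{\widehat\mu}(t)+k_0/3\qquad(t\in w\Z).
\]
Averaging~\eqref{eq:doubling} gives $H(t-w)\le4H(t)$. By Hoeffding's inequality, for each $i$ and each $j\ge1$, each of the events $S_i(\widehat\mu)-S_i(\mu)\ge jw$ and $S_i(\widehat\mu)-S_i(\mu)\le-jw$ has probability at most $e^{-sj^2w^2/2}\le e^{-6j^2}$.

Let $t_0$ be the least multiple of $w$ strictly above $\max_iS_i(\mu)$. For $j\ge1$, let $L_j$ be the set of indices with
\[
t_0-jw\le S_i(\mu)<t_0-(j-1)w.
\]
These sets partition $[M]$, and $L_1$ contains all the maximizers. An index in $L_j$ has $S_i(\widehat\mu)\ge t_0-(j+1)w$ with probability at least $1/2$. Hence
\begin{equation}\label{eq:layers}
|L_j|\le2H(t_0-(j+1)w)\le2\cdot4^{j+2}H(t_0+w).
\end{equation}
On the other hand, such an index has $S_i(\widehat\mu)\ge t_0+w$ with probability at most $e^{-6j^2}$. Therefore
\[
H(t_0+w)\le\frac{k_0}3+\sum_{j\ge1}e^{-6j^2}|L_j|
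\le\frac{k_0}3+H(t_0+w)\sum_{j\ge1}2\cdot4^{j+2}e^{-6j^2}
\le\frac{k_0}3+\frac12H(t_0+w).
\]
It follows that $H(t_0+w)\le2k_0/3$, and~\eqref{eq:layers} gives $|L_1|\le86k_0$. Take $k=\lfloor86k_0\rfloor$.
\end{proof}

\subsection{From few ties to collapses}

Consider the polyhedron
\[
Q\coloneqq\{(\mu,z)\in\Delta\times\R: z\ge S_i(\mu)\text{ for all }i\in[M]\}.
\]
It has dimension $2N$. Within its affine hull it is defined by the inequalities $z\ge S_i(\mu)$, together with $\mu(\ell)\ge0$ for each literal $\ell$. Its only unbounded direction is that of increasing $z$.

Suppose that $(\mu,z)$ is a vertex, that $\mu$ has support $\tau$, and that $I=\{i:z=S_i(\mu)\}$. At least $2N$ inequalities are tight, so $|I|\ge|\tau|$. The vector
\[
(g_i)_{i\in I}=\bigl(z-\E_{(x,y)\sim\mu}[y\,c_i(x)]\bigr)_{i\in I}
\]
lies in an affine subspace of dimension at most $|\tau|$ that depends only on $\tau$ and $I$. If $|I|>|\tau|$, this event has probability zero. So, almost surely, exactly $2N$ inequalities are tight at every vertex. Fix $g$ for which this holds together with the conclusion of \cref{lem:ties}.

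The proof below combines Wegner's sweeping argument~\cite{Wegner} with the familiar partition of the faces of a simple polyhedron according to their lowest vertices, as in~\cite{Kalai}.

\begin{proof}[Proof of \Cref{thm:upper}]
Set
\[
B_{ix}\coloneqq c_i(x),\qquad T_{ix}\coloneqq\gamma-g_i.
\]
This is a linear completion of width $\gamma$. Let $\Sigma$ be its sample complex. For a nonempty sample $\sigma$, let $Q_\sigma$ be the face of $Q$ on which $\mu$ is supported in $\sigma$. By definition, $\sigma\in\Sigma$ if and only if some probability vector $p$ satisfies
\[
\sum_ip_i\bigl(y\,c_i(x)+g_i\bigr)>\gamma\qquad\text{for all }(x,y)\in\sigma.
\]
By the minimax theorem, this holds if and only if the minimum of $z$ on $Q_\sigma$ exceeds $\gamma$.

Choose small positive numbers $\xi_\ell$, one for each literal, and put
\[
\varphi(\mu,z)\coloneqq z-\sum_\ell\xi_\ell\,\mu(\ell),\qquad\val(\sigma)\coloneqq\min_{Q_\sigma}\varphi.
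\]
For a generic choice, $\varphi$ takes distinct values at the vertices of $Q$. The minimum defining $\val(\sigma)$ is then attained at a unique vertex $u(\sigma)$. There are finitely many samples, so if the $\xi_\ell$ are small enough, then for every nonempty $\sigma$,
\begin{equation}\label{eq:value}
\sigma\in\Sigma\quad\Longleftrightarrow\quad\val(\sigma)>\gamma.
\end{equation}
Note that $\val$ cannot increase when literals are added to a sample.

Let $u$ be a vertex that equals $u(\sigma)$ for some $\sigma$. Let $\tau_u$ be the support of its distribution, and let $I$ be its set of tight score inequalities. Since $|I|=|\tau_u|\ge1$, the set $I$ is exactly the set of maximizers of the score. Thus $|\tau_u|\le k$ by \cref{lem:ties}.

Exactly $2N$ inequalities are tight at $u$. Hence each edge of $Q$ at $u$ relaxes one of them and keeps the others tight. For $\sigma\supseteq\tau_u$, the edges of $Q_\sigma$ at $u$ are those that relax a score inequality and those that relax $\mu(\ell)\ge0$ for some $\ell\in\sigma\setminus\tau_u$. We have $u(\sigma)=u$ if and only if $\varphi$ increases along all of these edges. It does increase along the edges of the first kind, since $u$ is optimal for some sample. Let $\lambda_u$ consist of $\tau_u$ and all literals $\ell\notin\tau_u$ along whose edge $\varphi$ increases. We conclude that
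\begin{equation}\label{eq:interval}
u(\sigma)=u\quad\Longleftrightarrow\quad\tau_u\subseteq\sigma\subseteq\lambda_u.
\end{equation}

By~\eqref{eq:value} and~\eqref{eq:interval}, the nonempty faces of $\Sigma$ are partitioned into the intervals $\{\sigma:\tau_u\subseteq\sigma\subseteq\lambda_u\}$ with $\varphi(u)>\gamma$. Delete these intervals in increasing order of $\varphi(u)$. When the turn of $u$ comes, the remaining nonempty faces are those of value at least $\varphi(u)$. A remaining face that contains $\tau_u$ also has value at most $\val(\tau_u)=\varphi(u)$, so it belongs to the interval of $u$. Therefore $\lambda_u$ is the unique maximal face containing $\tau_u$, and deleting the interval is an elementary $k$-collapse. After the last step only the empty face remains.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFR}
N.~Alon, P.~Frankl and V.~R\"odl.
Geometrical realization of set systems and probabilistic communication complexity.
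In \emph{FOCS}, 1985.

\bibitem{BHHLText}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov and S.~Tretiak.
Simplicial covering dimension of extremal concept classes.
arXiv:2511.11819, 2025.

\bibitem{BHHLTsign}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov and S.~Tretiak.
Sign-rank, index, and list replicability: connections and separations.
arXiv:2606.18236, 2026.

\bibitem{BHHLTpoly}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov and S.~Tretiak.
A polylogarithmic bound for list replicability.
arXiv preprint, October 2026.

\bibitem{CCK}
J.~Chalopin, V.~Chepoi and K.~Knauer.
Geometry of convex geometries.
arXiv:2405.12660, 2024.

\bibitem{CCHMY}
Z.~Chase, B.~Chornomaz, S.~Hanneke, S.~Moran and A.~Yehudayoff.
Dual VC dimension obstructs sample compression by embeddings.
arXiv:2405.17120, 2024.

\bibitem{CMY}
Z.~Chase, S.~Moran and A.~Yehudayoff.
Replicability and stability in learning.
arXiv:2304.03757, 2023.

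\bibitem{DPVV}
P.~Dixon, A.~Pavan, J.~Vander Woude and N.~V.~Vinodchandran.
List and certificate complexities in replicable learning.
In \emph{NeurIPS}, 2023.

\bibitem{Forster}
J.~Forster.
A linear lower bound on the unbounded error probabilistic communication complexity.
\emph{J. Comput. System Sci.} 65 (2002), 612--625.

\bibitem{FHV}
F.~Frick, K.~Hosseini and A.~Vasileuski.
A $\Z_2$-topological framework for sign-rank lower bounds.
arXiv:2604.01510, 2026.

\bibitem{KV}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{J. Comput. System Sci.} 71 (2005), 291--307.

\bibitem{Kalai}
G.~Kalai.
A simple way to tell a simple polytope from its graph.
\emph{J. Combin. Theory Ser. A} 49 (1988), 381--383.

\bibitem{KM}
G.~Kalai and R.~Meshulam.
Intersections of Leray complexes and regularity of monomial ideals.
\emph{J. Combin. Theory Ser. A} 113 (2006), 1586--1592.

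\bibitem{Lawrence}
J.~Lawrence.
Lopsided sets and orthant-intersection by convex sets.
\emph{Pacific J. Math.} 104 (1983), 155--173.

\bibitem{MPX}
G.~L.~Miller, R.~Peng and S.~C.~Xu.
Parallel graph decompositions using random shifts.
In \emph{SPAA}, 2013.

\bibitem{MW}
S.~Moran and M.~K.~Warmuth.
Labeled compression schemes for extremal classes.
In \emph{ALT}, 2016.

\bibitem{ON}
M.~Olschowka and A.~Neumaier.
A new pivoting strategy for Gaussian elimination.
\emph{Linear Algebra Appl.} 240 (1996), 131--151.

\bibitem{RRB}
J.~H.~Rubinstein, B.~I.~P.~Rubinstein and P.~L.~Bartlett.
Bounding embeddings of VC classes into maximum classes.
arXiv:1401.7388, 2014.

\bibitem{Wegner}
G.~Wegner.
$d$-collapsing and nerves of families of convex sets.
\emph{Arch. Math.} 26 (1975), 317--321.

\bibitem{Zhang}
G.~Zhang.
Sharp logarithmic-product bounds for list replicability of sign matrices.
arXiv:2611.10408, 2026.

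\end{thebibliography}

\end{document}
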